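# Rolle Certificates for a Class of Convex Optimization Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that keep their iterates in a box solve the original problem only if the box contains a minimizer. For a scalar convex loss, Rolle's theorem certifies this from two equal function values. This paper asks how many values are needed in $m$ dimensions. The answer is $(\frac12+o(1))m^2$ for every loss with an interior minimizer and condition number $o(m^2/\ln^6m)$. This many equal values always suffice. Any set that is smaller by a constant factor, even if chosen with full knowledge of the loss, is consistent with a convex function that is almost as smooth and has no minimizer. The restriction on conditioning is sharp up to the logarithm, since a box penalty with condition number at most $25m^2$ is certified by $O(m)$ values.

## I. Introduction

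Parashar, Srivastava and Annaswamy [1] proposed a high-order tuner whose time-varying gains confine the parameter to a box on which the loss is convex. To justify this restriction, they use a test based on Rolle's theorem: if the loss takes the same value at two points of the box, then the minimizer is in the box [1, Prop. III.1]. The test needs no derivatives and no curvature constants. It is proved in [1] for a scalar parameter, and the vector case is referred to [2]. However, the hypothesis in [2] concerns the whole boundary of a region, and two points are insufficient already in the plane. We ask what number replaces two.

The cost of *finding* an approximate minimizer from function values has been studied extensively. Protasov's method uses $O(m^2\ln m\ln(1/\epsilon))$ values [3]. Kerger recently proved a deterministic lower bound of order $m^2/\ln m$ [4], and lower bounds for randomized methods and smooth classes appear in [5], [6]. These are worst-case bounds for an unknown loss, and they do not apply when the evaluation points may depend on the loss. Instance-wise costs of certification are known for Lipschitz classes [7], [8], and certificates for convex problems built from subgradients are studied in [9]. To our knowledge, no superlinear lower bound was known on the number of values that certify the location of a convex minimizer.

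We first show that $m(m+5)/2-1$ equal values always suffice. We then prove a lower bound with the same leading term for each individual loss whose condition number is $o(m^2/\ln^6m)$. For quadratics, a count of coefficients explains this term. A general loss has no finite set of coefficients, and its evaluation points may cluster at many scales. We handle this by attaching one linear equation on symmetric matrices to each edge of a sparse graph on the points. Finally, we show that the quadratic law fails at condition number $25m^2$.

Section II defines certificates and constructs them. Section III proves the lower bound. Section IV treats quadratic losses and a box penalty, and Section V lists the remaining gaps.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_m$ for the standard basis. For matrices, $\langle A,T\rangle=\operatorname{tr}(A^TT)$, with norm $\|\cdot\|_F$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex body is a compact convex set with nonempty interior.

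## II. Certificates for a Class of Convex Loss Functions

Let $\Omega\subseteq\mathbb R^m$ be open and convex, and let $I\subset\Omega$ be a compact box. Throughout, $l:\Omega\to\mathbb R$ is differentiable and convex, and has a unique minimizer $\theta^*$, which lies in the interior of $I$.

A finite set $S\subset\Omega$ is a **certificate** if every convex $f:\Omega\to\mathbb R$ that agrees with $l$ on $S$ attains its infimum over $\Omega$ at a point of $I$. The **Rolle number** $\mathcal R(l)$ is the least size of a certificate. The values on $S$ need not be equal, and $S$ may depend on $l$ in any way.

No certificate lies in a hyperplane. Otherwise we could add to $l$ a steep affine function vanishing on $S$, which would leave no critical point in $I$. Hence $\mathcal R(l)\ge m+1$.

### A. Numerical Example

The function $\|\theta\|^2$ takes the value $5$ at $(1,2)$ and $(2,1)$, but its minimizer is outside $[1,2]^2$. So the two-point test fails for $m=2$.

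Five points can succeed. Let a convex $f$ equal $c$ at the vertices of a regular pentagon $P$, and let $f(y)<c$. No vertex $v$ can lie strictly between $y$ and a point of $P$. Thus $y$ avoids the five cones $v+\operatorname{cone}(v-P)$. These cones have opening $108^\circ$ and their axes are $72^\circ$ apart, so they cover all but a bounded set. A small pentagon centered at the origin is therefore a certificate for $\|\theta\|^2$ and any given box around the origin.

### B. Construction in Any Dimension

The following construction adds $m+2$ points in passing from dimension $m-1$ to dimension $m$.

**Proposition II.1** *(Equal values on the boundary of a convex body):* Let $C_1=1$ and $C_m=25C_{m-1}^3$. For every convex body $B\subset\mathbb R^m$ with $C^1$ boundary, there are a set $S\subset\partial B$ of at most $m(m+5)/2-1$ points, a point $o$ and a norm $|\cdot|$ such that:

(i) $\{y:|y-o|\le1\}\subseteq\operatorname{conv}S$;

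(ii) if $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex and vanishes on $S$, then $f(y)<0$ implies $|y-o|\le C_m$.

*Proof:* For $m=1$, take the endpoints of $B$, with $o$ their midpoint. For $m\ge2$, put $C=C_{m-1}$ and $\eta=1/(2C)$, and write points as $(x,t)\in\mathbb R^{m-1}\times\mathbb R$. The statement is affinely invariant, so assume that $t$ ranges over $[-1,\eta]$ on $B$.

Apply the induction hypothesis to the section $B'=B\cap\{t=0\}$, obtaining $S'$, $o'$ and $|\cdot|$. After a horizontal translation, $o'=0$. After a shear fixing $\{t=0\}$, the point $b=(0,-1)$ is a lowest point of $B$. Let $a=(0,h)$ be the highest point of $B$ on the vertical axis. We claim that
$$\frac1{6C^2}\le h\le\frac1{2C}.\tag{1}$$
The upper bound is $h\le\eta$. For the lower bound, apply (ii) to the gauge of $B'$ minus one. This gives $|x|\le C$ on $B'$. Take $(z,\eta)\in B$. The segment joining it to $b$ meets $B'$ at $z/(1+\eta)$, so $|z|\le2C$. By (i), $(-z/(2C),0)\in B$. The segment from this point to $(z,\eta)$ meets the axis at height $\eta/(1+2C)\ge1/(6C^2)$, which proves (1).

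Near $b$, the boundary of $B$ is a graph $t=-1+\psi(x)$ with $0\le\psi(x)=o(|x|)$. Let $w_1,\dots,w_m$ be the vertices of a simplex containing $\{x:|x|\le14C^3\}$. Choose $\sigma>0$ so small that $\psi(\sigma w_i)\le\sigma$ for all $i$, and set
$$b_i=(\sigma w_i,-1+\psi(\sigma w_i)),\qquad S=S'\cup\{a,b,b_1,\dots,b_m\}.$$
The set $S$ has the required size. The convex cone generated by $a-b$ and the vectors $b_i-b$ contains each $(w_i,1)$. It therefore contains
$$\Gamma=\{(u,s):|u|\le14C^3s\}.$$

Let $f$ be convex and zero on $S$, and let $f(y)<0$ with $y=(x,t)$. There are two cases.

*Case $t\ge0$.* The segment $[b,y]$ contains $(x/(1+t),0)$, where $f<0$. Hence $|x|\le C(1+t)$. If $t>h$, then
$$a=\frac ht\,y+\Big(1-\frac ht\Big)(z,0),\qquad z=-\frac{hx}{t-h}.$$
If $|z|\le1$, then (i) would give $f(z,0)\le0$ and so $f(a)<0$. Thus $t-h<h|x|\le(1+t)/2$, which implies $t<2$. Whether or not $t>h$, we get $t\le2$ and $|x|\le3C$.

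*Case $t<0$.* The segment $[a,y]$ contains $(hx/(h+|t|),0)$, where $f<0$. By (1), $|x|\le C+6C^3|t|$. Suppose $|t|\ge2$. Then $|x|\le14C^3(|t|-1)$, so $b-y\in\Gamma$. For small $\lambda>0$, the point $b+\lambda(b-y)$ then lies in $\operatorname{conv}S$, where $f\le0$. Since $b$ is strictly between this point and $y$, we get $f(b)<0$, a contradiction. Hence $|t|<2$ and $|x|\le13C^3$.

Take $o=0$ and the norm $|x|+|t|/h$. Its unit ball lies in $\operatorname{conv}(S'\cup\{a,b\})$ because $h\le1$. In both cases the norm of $y$ is at most $13C^3+12C^2\le C_m$. ∎

**Theorem II.2** *(A finite Rolle theorem):* There is a certificate $S\subset I$ with at most $m(m+5)/2-1$ points on which $l$ is constant.

*Proof:* For $c>l(\theta^*)$ close to $l(\theta^*)$, the set $B=\{l\le c\}$ is a convex body in $I$, and its diameter tends to zero as $c\downarrow l(\theta^*)$. Its boundary is $C^1$, since a differentiable convex function is $C^1$ and $\nabla l\ne0$ there. Take $S$ from Proposition II.1.

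Let $f$ be convex on $\Omega$ and equal to $c$ on $S$. Apply (ii) to $f-c$, extended by $+\infty$ outside $\Omega$. Together with (i), this gives $\{f<c\}\subseteq o+C_m(B-o)$. The latter set is within distance $(C_m+1)\operatorname{diam}B$ of $\theta^*$, so it lies in $I$ once $c$ is close enough to $l(\theta^*)$. Then $f\ge c$ outside $I$, while $\min_If\le c$. ∎

## III. Minimum Size of a Certificate

Let $m\ge2$, and define $D(\theta',\theta)=l(\theta')-l(\theta)-\nabla l(\theta)^T(\theta'-\theta)$. We say that $l$ has condition number at most $\kappa=L/\mu$, where $0<\mu\le L$, if for all $\theta,\theta'\in\Omega$,
$$D(\theta',\theta)\ge\max\Big\{\frac\mu2\|\theta'-\theta\|^2,\ \frac1{2L}\|\nabla l(\theta')-\nabla l(\theta)\|^2\Big\}.\tag{2}$$
Every $\mu$-strongly convex, $L$-smooth function on $\mathbb R^m$ satisfies (2) [10, Sec. 2.1].

*Remark 1:* The losses in [1] are convex only on a subset of $\mathbb R^m$, and there (2) can fail with $L$ equal to the smoothness constant [11]. This costs at most a logarithm. Suppose that $l$ is $C^2$, with Hessian eigenvalues in $[\mu,\Lambda]$ on $\Omega$. Put $u=\theta'-\theta$ and $\alpha(t)=u^T\nabla^2l(\theta+tu)u$. Then $D=\int_0^1(1-t)\alpha(t)\,dt$, and the gradient difference has norm at most $\int_0^1\sqrt{\Lambda\alpha(t)}\,dt$. Split this integral at $1-\sqrt{\mu/\Lambda}$. By Cauchy–Schwarz, it is at most
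$$\sqrt{\tfrac12\Lambda D\ln(\Lambda/\mu)}+\sqrt{\mu\Lambda}\,\|u\|\le\sqrt{\tfrac12\Lambda D\ln(\Lambda/\mu)}+\sqrt{2\Lambda D}.$$
Thus (2) holds with $L=\Lambda(2+\frac12\ln(\Lambda/\mu))$.

Our plan is to keep the observed values and replace each gradient $g$ by $g-Ag$, where $A$ is symmetric and has eigenvalue $1$. All the new gradients then lie in one hyperplane. They must remain compatible with the values at every pair of the $n$ points. The next proposition lets us control all pairs using little more than $n$ equations. It is a variant of the greedy spanner of [12], counted by the ball-growing argument of [13].

**Proposition III.1** *(A sparse graph with short paths):* Given weights $w_{ij}=w_{ji}$ on the pairs from $\{1,\dots,n\}$ and an integer $k\ge1$, there is a graph with at most $n^{1+1/k}-1$ edges in which every pair $i\ne j$ is joined by a path of at most $2k-1$ edges, each of weight at most $w_{ij}$.

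*Proof:* Process the pairs in nondecreasing order of weight. Add a pair as an edge unless it is already joined by a path of at most $2k-1$ edges. The path property follows, and the graph has no cycle of length at most $2k$.

Let $V_r$ be the set of vertices within $r$ edges of a fixed vertex. Since $|V_k|\le n$, some $r\le k-1$ satisfies $|V_{r+1}|\le n^{1/k}|V_r|$. Fix a breadth-first tree of $V_{r+1}$. Every edge meeting $V_r$ belongs to it, since any other such edge would close a cycle of length at most $2r+2\le2k$. So at most $n^{1/k}|V_r|-1$ edges meet $V_r$. Delete $V_r$, repeat in the remaining graph, and sum. ∎

The next proposition finds a matrix that has eigenvalue $1$ and is nevertheless small against a prescribed list of tests.

**Proposition III.2** *(A matrix with a hidden eigenvalue):* Let $\mathcal A$ be a linear space of traceless symmetric $m\times m$ matrices, of dimension $N\ge1$. For any $m\times m$ matrices $T_1,\dots,T_M$, some $A\in\mathcal A$ has eigenvalue $1$ and satisfies
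$$|\langle A,T_r\rangle|\le\rho\|T_r\|_F\quad\text{for all }r,\qquad\rho=\frac{2(m+2)\ln(3M)}N.\tag{3}$$

*Proof:* Normalize each nonzero $T_r$ to have norm one. Let $\Pi$ be the orthogonal projection onto $\mathcal A$, let $z$ be a standard Gaussian vector, and put $Z=\Pi(zz^T)$. The largest eigenvalue $\lambda$ of $Z$ satisfies
$$\lambda\ge\frac{z^TZz}{\|z\|^2}=\frac{\|Z\|_F^2}{\|z\|^2},$$
and so is positive almost surely. For an orthonormal basis $(A_j)$ of $\mathcal A$, we have $\mathbb E\|Z\|_F^2=\sum_j\mathbb E(z^TA_jz)^2=2N$. The length and direction of $z$ are independent, with $\mathbb E\|z\|^2=m$ and $\mathbb E\|z\|^4=m(m+2)$. By homogeneity,
$$\mathbb E\lambda\ge\frac{2N}{m+2}.\tag{4}$$

Next, $\langle Z,T_r\rangle=z^T\Pi(T_r)z$. The eigenvalues $q_i$ of $\Pi(T_r)$ satisfy $\sum q_i=0$ and $\sum q_i^2\le1$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$, the standard Gaussian calculation gives
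$$\mathbb E\,e^{\pm\langle Z,T_r\rangle/4}=\prod_i(1\mp q_i/2)^{-1/2}\le e^{1/8}.$$
For $X=\max_r|\langle Z,T_r\rangle|$, it follows that $\mathbb Ee^{X/4}\le3M$. Jensen's inequality and (4) yield $\mathbb EX\le4\ln(3M)\le\rho\,\mathbb E\lambda$. Hence some outcome has $\lambda>0$ and $X\le\rho\lambda$. Take $A=Z/\lambda$. ∎

We also use the interpolation theorem of Taylor, Hendrickx and Glineur [14]. Finitely many triples $(x_i,\hat g_i,\hat f_i)$ in a Euclidean space are the points, gradients and values of a convex $L'$-smooth function on that space if and only if
$$\hat f_j-\hat f_i-\hat g_i^T(x_j-x_i)\ge\frac{\|\hat g_j-\hat g_i\|^2}{2L'}\quad\text{for all }i,j.\tag{5}$$

**Theorem III.3** *(An indistinguishable loss with no minimizer):* Let $l$ satisfy (2), let $0<\epsilon\le1$, and let $k\ge1$ be an integer. Suppose that $S\subset\Omega$ has $n$ points, where
$$n^{1+1/k}\le\frac{m(m+1)}2-\frac{192}\epsilon\big(4k^2\sqrt\kappa+\sqrt m\big)\,m\ln m.\tag{6}$$
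Then there are a convex $(1+\epsilon)L$-smooth function $f:\mathbb R^m\to\mathbb R$, a unit vector $d$ and $\tau>0$ such that $f=l$ on $S$ and $d^T\nabla f\equiv-\tau$. In particular, $S$ is not a certificate.

*Proof:* For $n\le1$ an affine function suffices, so let $S=\{\theta_1,\dots,\theta_n\}$ with $n\ge2$. Put
$$g_i=\nabla l(\theta_i),\qquad D_{ij}=D(\theta_j,\theta_i),\qquad w_{ij}=\min\{D_{ij},D_{ji}\}.$$
By (2), $D_{ij}>0$ for $i\ne j$, and
$$\|g_i-g_j\|\le\sqrt{2Lw_{ij}},\qquad\|\theta_i-\theta_j\|\le\sqrt{2w_{ij}/\mu}.\tag{7}$$

*Step 1: One equation per edge.* Take the graph of Proposition III.1 for these weights. Let $\mathcal A$ be the space of traceless symmetric matrices $A$ such that
$$(g_a+g_b)^TA(\theta_b-\theta_a)=0\quad\text{for every edge }\{a,b\}.\tag{8}$$
By (6), its dimension satisfies
$$N\ge\frac{m(m+1)}2-n^{1+1/k}\ge\frac{192}\epsilon\big(4k^2\sqrt\kappa+\sqrt m\big)\,m\ln m.\tag{9}$$

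*Step 2: From edges to all pairs.* For $i\ne j$, let $i=i_0,\dots,i_p=j$ be the path given by Proposition III.1, and define
$$T_{ij}=\sum_{q=1}^p\Big(g_i-\frac{g_{i_{q-1}}+g_{i_q}}2\Big)(\theta_{i_q}-\theta_{i_{q-1}})^T.$$
By (8) and telescoping,
$$g_i^TA(\theta_j-\theta_i)=\langle A,T_{ij}\rangle\quad\text{for all }A\in\mathcal A.\tag{10}$$
Each edge of the path has weight at most $w_{ij}$. By (7), the first factor in the $q$th term of $T_{ij}$ has norm at most $(q-\frac12)\sqrt{2Lw_{ij}}$, and the second has norm at most $\sqrt{2w_{ij}/\mu}$. Therefore
$$\|T_{ij}\|_F\le p^2\sqrt\kappa\,w_{ij}\le4k^2\sqrt\kappa\,D_{ij}.\tag{11}$$

*Step 3: Choice of the matrix.* Apply Proposition III.2 to all the $T_{ij}$, together with all the matrices $(g_i-g_j)e_r^T$ for $i<j$ and $1\le r\le m$. Their number is $M\le mn^2$. Since $n\le m(m+1)/2\le\frac34m^2$, we have $3M\le m^6$ and hence $\rho\le24m\ln m/N$. With $\delta=\epsilon/8$, (9) gives $\rho(4k^2\sqrt\kappa+\sqrt m)\le\delta$. By (3), (10) and (11), the resulting matrix $A$ satisfies
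$$|g_i^TA(\theta_j-\theta_i)|\le\delta D_{ij},\qquad\|A(g_i-g_j)\|\le\delta\|g_i-g_j\|.\tag{12}$$

*Step 4: Interpolation.* Let $d$ be a unit vector with $Ad=d$, and let $P$ be the orthogonal projection onto $d^\perp$. Choose $\tau>0$ so small that $\tau|d^T(\theta_j-\theta_i)|\le\delta D_{ij}$ for all $i\ne j$. Set
$$x_i=P\theta_i,\qquad\hat g_i=g_i-Ag_i,\qquad\hat f_i=l(\theta_i)+\tau d^T\theta_i.$$
Since $A$ is symmetric, $\hat g_i\in d^\perp$. Using (2) and (12),
$$\begin{aligned}
\hat f_j-\hat f_i-\hat g_i^T(x_j-x_i)&=D_{ij}+g_i^TA(\theta_j-\theta_i)+\tau d^T(\theta_j-\theta_i)\\
&\ge(1-2\delta)D_{ij}\\
&\ge\frac{1-2\delta}{(1+\delta)^2}\cdot\frac{\|\hat g_j-\hat g_i\|^2}{2L}.
\end{aligned}$$
For $\delta\le\frac18$ we have $(1+\delta)^2\le(1-2\delta)(1+8\delta)$. So (5) holds in $d^\perp$ with $L'=(1+\epsilon)L$. Let $\Phi:d^\perp\to\mathbb R$ be the interpolant. Then $f(\theta)=\Phi(P\theta)-\tau d^T\theta$ has all the stated properties. ∎

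Combining the two bounds gives the main result.

**Theorem III.4** *(The Rolle number):* Every loss with condition number at most $\kappa$ satisfies
$$\frac{m^2}2\Big(1-7000\Big(\frac\kappa{m^2}\Big)^{1/6}\ln m\Big)\le\mathcal R(l)\le\frac{m(m+5)}2-1.\tag{13}$$
In particular, $\mathcal R(l)=(\frac12+o(1))m^2$ uniformly over losses with $\kappa=o(m^2/\ln^6m)$.

*Proof:* The upper bound is Theorem II.2. For the lower bound, put $r=(\kappa/m^2)^{1/6}$. We show that (6) holds with $k=\lceil1/r\rceil$ whenever
$$1\le n\le\frac{m^2}2\Big(1-\frac{7000\,r\ln m}\epsilon\Big).\tag{14}$$
Condition (14) forces $r<1$, so $k\le2/r$ and $4k^2\sqrt\kappa\le16mr$. Also $\kappa\ge1$ gives $\sqrt m\le mr$. The right side of (6) is therefore at least $\frac{m^2}2(1-6528\,r\ln m/\epsilon)$. On the left side,
$$n^{1/k}\le e^{2r\ln m}\le(1-2r\ln m)^{-1}.$$
These estimates and (14) imply (6). Apply Theorem III.3 with $\epsilon=1$. ∎

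*Remark 2:* Near a nondegenerate minimizer, no conditioning hypothesis is needed. Suppose that $l$ is $C^2$ and $\nabla^2l(\theta^*)$ is positive definite. After a linear change of variables, the Hessian eigenvalues lie in $[1,2]$ on a small neighborhood $\Omega$ of $\theta^*$. Remark 1 then gives $\kappa\le5$. The existence of a convex interpolant without critical points does not depend on the coordinates. Hence $\mathcal R(l)=(\frac12+O(m^{-1/3}\ln m))m^2$ on every sufficiently small $\Omega$, with an absolute implied constant.

*Remark 3:* Consider an adaptive procedure that observes only values and never wrongly declares that a convex $(1+\epsilon)L$-smooth loss has a minimizer in $I$. On *every* loss satisfying (2), it must use more values than the bound in (14) before making this declaration. Otherwise it would behave identically on the function $f$ of Theorem III.3.

*Remark 4:* Stronger information reduces the count to $m+1$. If gradients are observed, take the points of a small level set whose outer normals are the vertices of a regular simplex. The tangent half-spaces there cut out a small simplex inside $I$. If instead $f$ is known to be $\mu$-strongly convex and $L$-smooth, forward differences at $\theta^*$ with a small step bound $\|\nabla f(\theta^*)\|$, and hence the distance to the minimizer.

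## IV. Case Study

### A. An academic example

The constant in (13) is not optimized, and that lower bound is informative only for very large $m$. For quadratics, the familiar device of moving to the boundary of the semidefinite cone (see [15]) gives a bound in every dimension.

**Proposition IV.1** *(Quadratic losses):* If $l$ is quadratic with positive definite Hessian, then
$$\frac{m(m+3)}2\le\mathcal R(l)\le\frac{m(m+5)}2-1.$$

*Proof:* Only the lower bound is new. Suppose that $S$ is a certificate with fewer than $m(m+3)/2$ points. Then every convex function on $\mathbb R^m$ that agrees with $l$ on $S$ has a global minimizer in $I$.

The interpolating polynomials of degree at most two form an affine space of dimension at least two. Since $S$ lies in no hyperplane, they have distinct Hessians. Among these Hessians, choose a line through $\nabla^2l$ that misses zero. It meets the boundary of the semidefinite cone at a singular matrix $Q\ne0$. The corresponding interpolant is convex and so has a minimizer. It can therefore be written as
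$$q(\theta)=c+\tfrac12(\theta-a)^TQ(\theta-a).$$

Choose nonzero vectors $d\in\ker Q$ and $u\in\operatorname{range}Q$. Let $f_1$ be the maximum of $c-\eta u^T(\theta-a)$ and the tangent planes of $q$ at those points of $S$ where $q>c$. For small $\eta>0$, $f_1$ agrees with $l$ on $S$. It is constant along $d$. Each of the tangent planes is below $c$ at $a$, so $f_1(a+tu)<c$ for small $t>0$. Thus $f_1$ attains a minimum $c_1<c$ along an entire line parallel to $d$.

Take $b>\max_{\theta\in I}d^T\theta$ and define $f_2=\max\{f_1,\ c_1+\tau(b-d^T\theta)\}$. For small $\tau>0$, $f_2$ still agrees with $l$ on $S$. It exceeds $c_1$ on $I$ and equals $c_1$ far along that line. This is a contradiction. ∎

By the pentagon of Section II-A and a linear change of variables, the Rolle number of every such quadratic in the plane is exactly five.

### B. A provably easy problem

We now show that the exponent two in the restriction on $\kappa$ cannot be increased. Let $m\ge2$, $\Omega=\mathbb R^m$ and $I=[-2,2]^m$. Consider the regularized box penalty
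$$l(\theta)=\frac12\operatorname{dist}\big(\theta,[-1,1]^m\big)^2+\frac\mu2\|\theta\|^2,\qquad\mu=\frac{s^2}{m-(1+s)^2},\quad s=\frac1{5\sqrt m}.\tag{15}$$
It is $\mu$-strongly convex and $(1+\mu)$-smooth, so we may take $\kappa=1+1/\mu\le25m^2$. Its certificate consists of axial points and cube vertices, as in the central composite designs of [16].

We use the $\epsilon$-net theorem for half-spaces [17, Thm. 10.2.4 and Lem. 10.3.1]. For a probability measure on a finite subset of $\mathbb R^m$ and $r\ge2$, some $O(mr\ln r)$ points of that subset meet every half-space of measure at least $1/r$.

**Theorem IV.2** *(A certificate of linear size):* The loss (15) has $\mathcal R(l)=\Theta(m)$. The upper bound is attained with equal values.

*Proof:* Choose a set $H\subseteq\{\pm1\}^m$ of size $O(m)$ that meets every half-space containing at least $3/64$ of the vertices. Put
$$S=H\cup\{\pm(1+s)e_j:1\le j\le m\}.$$
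By the choice of $\mu$, the loss equals $c=\mu m/2$ on $S$.

Fix $j$, a sign $\sigma$ and a unit vector $u\perp e_j$. For a uniformly random vertex $v$, we have $\mathbb E(u^Tv)^2=1$ and $\mathbb E(u^Tv)^4\le3$. The Paley–Zygmund inequality and symmetry give $\Pr(u^Tv\ge\frac12)\ge3/32$. So the event $\{v_j=\sigma,\ u^Tv\ge\frac12\}$ has probability at least $3/64$. On the vertices, this event is the half-space $u^Tv+\sqrt m(\sigma v_j-1)\ge\frac12$, so $H$ meets it. Since $u$ was arbitrary, comparing support functions in the hyperplane $\{\theta_j=\sigma\}$ yields
$$\sigma e_j+\{w\perp e_j:\|w\|\le\tfrac12\}\subseteq\operatorname{conv}H.\tag{16}$$

Let $f$ be convex and equal to $c$ on $S$. Suppose that $f(y)<c$ with $R=\|y\|_\infty\ge2$. Write $y=\sigma Re_j+y'$ with $y'\perp e_j$, and put $t=s/(R-1)\in(0,1)$. Then
$$(1+s)\sigma e_j=ty+(1-t)(\sigma e_j+w),\qquad w=-\frac t{1-t}\,y'.$$
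Since $s\le\frac15$,
$$\|w\|\le\frac{sR\sqrt m}{R-1-s}\le\frac2{5(1-s)}\le\frac12.$$
By (16), $f(\sigma e_j+w)\le c$. Hence $f((1+s)\sigma e_j)<c$, a contradiction. Thus $f\ge c$ outside $I$, and $S\subset I$ is a certificate. The bound $\mathcal R(l)\ge m+1$ was shown in Section II. ∎

## V. Conclusion and Future Work

In $m$ dimensions, the two function values in the Rolle test of [1] must be replaced by $(\frac12+o(1))m^2$ values. This holds for every loss with condition number $o(m^2/\ln^6m)$. Neither unequal values nor knowledge of the smoothness constant to within a fixed factor $1+\epsilon$ changes the leading term. At condition number $25m^2$, a linear number of values can suffice.

Two gaps remain. The transition in the condition number is located only up to a factor of order $\ln^6m$. For quadratics with $m\ge3$, the bounds differ by $m-1$, and we do not know whether the lower bound $m(m+3)/2$ is attained, as it is for $m=1,2$.
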